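\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\title{Dimension-Free Rates and Linear-Time Algorithms for\\ Inverse Optimal Transport with Bregman Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the complexity of Bregman-regularized inverse optimal transport (IOT) for an $n\times n$ observed plan. Bao, Li and Yang proved that inexact block coordinate descent converges linearly once a strongly convex penalty of weight $\lambda>0$ is added. For nonnegative symmetric costs with zero diagonal, we give a randomized block method that works for every $\lambda\ge0$ and has the explicit rate $1-1/(4\sqrt\kappa)$. Here $\kappa$ bounds the curvature ratios of the regularizer, over the entries of the fitted plan, and of the penalty. There is no further dependence on $n$ or $\lambda$. One iteration takes $O(n^2\log(2\kappa))$ operations, which is linear in the input size for bounded $\kappa$. In contrast, block coordinate descent can need $\Omega(n)$ sweeps, hence $\Omega(n^3)$ operations, to reach constant accuracy even when $\kappa\le3$. A deterministic variant handles general convex constraints through projections. On every closed convex set of symmetric costs with fixed diagonal it has the rate $1-1/(4\sqrt{\kappa n})$, and we prove a matching dependence on $n$ for deterministic methods making up to about $n/3$ projections.
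\end{abstract}

\section{Introduction}

Optimal transport (OT) couples two probability vectors $\mu,\nu\in\RR^n$ at the least cost. Write $\mathcal U(\mu,\nu)$ for the nonnegative matrices with row sums $\mu$ and column sums $\nu$. For a cost matrix $C$, a parameter $\gamma>0$ and a strictly convex function $\phi$, the regularized problem \cite{cuturi,dessein} reads
\[
\min_{X\in\mathcal U(\mu,\nu)}\ \langle C,X\rangle+\gamma\sum_{i,j}\phi(X_{ij}).
\]
\emph{Inverse optimal transport} (IOT) \cite{stuart,li,dupuy} starts from an observed plan $\hat X\in\mathcal U(\mu,\nu)$ and asks which cost in a closed convex set $\cC$ explains it best. With $\psi=\phi^*$ and $(u\oplus v)_{ij}=u_i+v_j$, it is posed as the convex program
\begin{equation}\label{eq:iot}
\min_{u,v\in\RR^n,\ C\in\cC}\ E_\lambda(u,v,C):=\sum_{i,j}\psi\Big(\frac{u_i+v_j-C_{ij}}{\gamma}\Big)-\Big\langle\frac{u\oplus v-C}{\gamma},\hat X\Big\rangle+\lambda R(u,v,C),
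\end{equation}
where $R$ is a strongly convex penalty and $\lambda\ge0$. See Ma et al.\ \cite{ma} for the entropy, and Bao, Li and Yang \cite{bly} for general Bregman regularizers. A plan determines its cost at best up to a term $u\oplus v$ \cite{chiu,bly}, so structure has to be imposed. The basic choice in \cite{ma,bly} is
\[
S_h:=\{C\in\RR_+^{n\times n}: C=C^\top,\ \diag(C)=0\}.
\]
Its subcones $\operatorname{MC}$ of metrics and $\operatorname{ED}$ of squared Euclidean distance matrices are also treated in \cite{bly}.

The standard solvers update $u$, $v$ and $C$ in turn. Carlier, Dupuy, Galichon and Sun \cite{sista} proved linear convergence of such a scheme for entropic IOT with a linearly parametrized cost. The main theorem of Bao, Li and Yang \cite[Theorem 2]{bly} gives linear convergence of an inexact block coordinate descent (IBCD) method for \eqref{eq:iot} when $\lambda>0$. Its proof applies the error bound theory of Luo and Tseng \cite{luotseng} with a strong convexity modulus proportional to $\lambda$. The closest later work is by Bao, Li and Sun \cite{bls}, who treat the entropy with $\lambda=0$ and several positive observations. They prove linear convergence of block coordinate descent (BCD) with Anderson-type extrapolation when a solution lies in the relative interior of the feasible set, and they obtain quadratic growth for polyhedral sets as well. For feature-based costs, Dong et al.\ \cite{dong} bound the local curvature through the extreme entries of the plan and a Gram matrix of the features.

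Linear convergence as such is therefore known in several settings. These results do not give a rate that stays bounded away from one as $n$ grows, and so a sweep costing $O(n^2)$ operations does not yield a total cost of that order. We show that BCD does lose a factor of $n$ on $S_h$, and that the loss can be avoided. Our contributions are the following.
\begin{itemize}
\item[1.] \textbf{A Dimension-Free Rate on $S_h$:} For every $\lambda\ge0$, Algorithm~\ref{alg:outer} converges globally with the factor $1-1/(4\sqrt\kappa)$, where $\kappa$ is the curvature ratio defined in \eqref{eq:kappa}. It reaches accuracy $\varepsilon$ in
\[
O\big(n^2\sqrt\kappa\,\log(2\kappa)\,\log(2\kappa\Gamma/\varepsilon)\big)
\]
operations, where $\Gamma$ is the initial residual (Theorem~\ref{thm:main}). The solution may lie on the boundary of $S_h$, and nothing is assumed about the iterates.

\item[2.] \textbf{General Constraints:} The same theorem gives a deterministic method with an explicit rate for any closed convex $\cC$ when $\lambda>0$. For all closed convex subsets of $S_h$ it allows $\lambda=0$ and has the factor $1-1/(4\sqrt{\kappa n})$. On $\operatorname{ED}$ with $\lambda=0$ the factor is again $1-1/(4\sqrt\kappa)$.

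\item[3.] \textbf{Entropic IOT without Tuning:} For the entropy on $S_h$ with $\lambda=0$, no curvature bound has to be supplied. If the entries of $\hat X$ lie within a fixed factor of one another, the cost is computed to entrywise accuracy $\varepsilon\gamma$ in $O(n^2\log(n/\varepsilon))$ operations (Corollary~\ref{cor:entropy} and Proposition~\ref{prop:ratio}).

\item[4.] \textbf{Lower Bounds:} On an entropic instance with $\kappa\le3$, IBCD and exact alternating minimization need $\Omega(n)$ sweeps, and their rate also degenerates as $\lambda\downarrow0$ (Theorem~\ref{thm:bcd}). For general convex subsets of $S_h$ accessed by projections, the factor $\sqrt n$ cannot be removed by a deterministic method (Theorem~\ref{thm:oracle}).
\end{itemize}

The main new ingredient is Lemma~\ref{lem:sym}. Eliminating the potentials leaves a quadratic form on symmetric costs whose condition number can be as large as $n$. Its inverse, suitably scaled, nevertheless dominates the identity and has diagonal entries at most $2$. Random dual coordinate steps therefore make constant progress per pass, and each takes $O(1)$ operations.

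The tools around this fact are known. The outer loop is Nesterov's method \cite{nesterov,beck} with inexact projections \cite{schmidt}, using a fixed number of inner steps in the spirit of \cite{catalyst,lfy}. The inner loop is Hildreth's method \cite{hildreth} in random order, analyzed as in \cite{leventhal,richtarik,sdca}. Cheap random dual steps also underlie the Laplacian solver of \cite{kosz}.

Section~\ref{sec:prelim} sets up the notation and assumptions. Section~\ref{sec:cond} studies the conditioning of \eqref{eq:iot}. Section~\ref{sec:alg} presents the algorithm and its convergence analysis, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $n\ge3$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|x\|_P^2=\langle x,Px\rangle$. Put
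\[
a=(u,v),\qquad z=(a,C),\qquad Sa=u\oplus v,\qquad Az=Sa-C.
\]
With $\Pi=I-\one\one^\top/n$, the orthogonal projection onto $(\operatorname{range}S)^\perp$ is $C\mapsto\Pi C\Pi$.

Let $\cH$ be the space of symmetric matrices with zero diagonal. If $\cC$ consists of symmetric matrices with a common diagonal, set $\mathcal W=\cH$. Otherwise set $\mathcal W=\operatorname{span}(\cC-\cC)$. Let $\omega$ be the largest number in $[0,1]$ such that
\[
\|\Pi C\Pi\|^2\ge\omega\|C\|^2\qquad\text{for all }C\in\mathcal W.
\]
We will see that $\omega=1/n$ for $\mathcal W=\cH$. A \emph{symmetric box} is the set of symmetric matrices with a prescribed diagonal and with $C_{ij}\in I_e$ for every pair $e=\{i,j\}$, $i\neq j$, where the $I_e$ are nonempty closed intervals, possibly unbounded. Thus $S_h$ is a symmetric box, as are the sets $S_h^w$ of \cite{bly}.

For $\lambda>0$ put $\mathcal A=\RR^{2n}$. For $\lambda=0$ the objective is invariant along $\ker S=\RR(\one,-\one)$, and we put $\mathcal A=(\ker S)^\perp$. The feasible set is $\mathcal Z=\mathcal A\times\cC$. Differences of feasible points lie in $\mathcal V=\mathcal A\times\mathcal W$.

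\begin{asmp}\label{asmp}
\leavevmode
\begin{itemize}
\item[(A1)] $\psi$ is of Legendre type and $C^2$ on $\operatorname{int}(\dom\psi)$. We are given a compact interval $J\subset\operatorname{int}(\dom\psi)$ and constants with $0<m\le\psi''\le M$ on $J$.
\item[(A2)] $\cC$ is nonempty, closed and convex. If $\lambda=0$, then $\omega>0$. If $\lambda>0$, then $R$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient.
\item[(A3)] Problem \eqref{eq:iot} has a solution $z^*=(a^*,C^*)\in\mathcal Z$ such that all entries of $Az^*/\gamma$ lie in $J$.
\end{itemize}
\end{asmp}

Define
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\frac Mm,\frac L\sigma\Big\},\qquad \eta=\frac{\lambda\gamma^2L}{M},\qquad \|z\|_H^2=\|Az\|^2+\eta\|z\|^2,
\end{equation}
with the convention $L=\sigma=1$ when $\lambda=0$. By (A2), $\|\cdot\|_H$ is a Euclidean norm on $\mathcal V$. For the entropy, $\psi(t)=e^t-1$. With $R=\frac12\|z\|^2$ and the smallest admissible $J$, the number $\kappa$ is then the ratio of the largest to the smallest entry of the fitted plan $\exp(Az^*/\gamma)$.

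Condition (A3) concerns only the solution and allows zeros in $\hat X$. The next proposition applies to the Boltzmann--Shannon, Burg and Fermi--Dirac entropies and to the $\beta$-potentials considered in \cite{bly}. It shows that $\kappa$ does not blow up as $\lambda\downarrow0$.

\begin{prop}
Let $\psi$ be of Legendre type and $C^2$, with open domain and $\psi''>0$. Suppose that all $\hat X_{ij}\in\operatorname{int}(\dom\phi)$, that $\omega>0$, and that $E_0(z^0)<\infty$ for some $z^0\in\mathcal Z$. Then for each $\lambda_0>0$, a single interval $J$ satisfies (A1) and (A3) for all $\lambda\in[0,\lambda_0]$.
\end{prop}
\begin{proof}
If $E_\lambda(z)\le E_\lambda(z^0)$, then $E_0(z)\le E_0(z^0)+\lambda_0(R(z^0)-\min R)$. Each function $t\mapsto\psi(t)-\hat X_{ij}t$ has compact sublevel sets \cite[Corollary 14.2.2]{rockafellar}, and in particular is bounded below. Hence the entries of $Az/\gamma$ lie in a compact subinterval of $\dom\psi$ that does not depend on $\lambda$. The sublevel set of $E_\lambda$ in $\mathcal Z$ is closed. It is bounded, by strong convexity if $\lambda>0$ and by injectivity of $A$ on $\mathcal V$ if $\lambda=0$. So it contains a minimizer.
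\end{proof}

Let $\psi_J$ be the $C^2$ function on $\RR$ that agrees with $\psi$ on $J$ and is continued on each side by its second-order Taylor polynomial at the endpoint. Let $f$ be $\gamma^2/M$ times the objective \eqref{eq:iot} with $\psi$ replaced by $\psi_J$. Working with $f$ removes any need to keep the iterates inside $\dom\psi$.

\begin{lem}\label{lem:f}
Under (A1) and (A2), for all $z\in\mathcal Z+\mathcal V$ and $h\in\mathcal V$,
\begin{equation}\label{eq:smooth}
\frac1{2\kappa}\|h\|_H^2\le f(z+h)-f(z)-f'(z)h\le\frac12\|h\|_H^2.
\end{equation}
A point $z\in\mathcal Z$ with all entries of $Az/\gamma$ in $J$ minimizes $f$ on $\mathcal Z$ if and only if it solves \eqref{eq:iot}.
\end{lem}
\begin{proof}
We have $m\le\psi_J''\le M$ on $\RR$. Twice the middle term of \eqref{eq:smooth} therefore lies between $\frac mM\|Ah\|^2+\frac\sigma L\eta\|h\|^2$ and $\|Ah\|^2+\eta\|h\|^2$. At a point as in the second claim, the convex functions $f$ and $\gamma^2E_\lambda/M$ have the same derivative, and so the same optimality condition.
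\end{proof}

We count operations in real arithmetic. Drawing a uniform random index, or evaluating $\psi'$ or an elementary function, is one operation. Evaluating $\nabla R$ is assumed to take $O(n^2)$ operations.

\section{Conditioning of the Inverse Bregman-Regularized OT Problem}\label{sec:cond}

By Lemma~\ref{lem:f}, the objective has condition number at most $\kappa$ in the norm $\|\cdot\|_H$. The difficulty lies in projecting onto $\mathcal Z$ in this norm, which couples the potentials with the cost. We describe the coupling first for general costs and then for symmetric ones.

\subsection{Case 1: General Costs}

The operator $\Lambda=S^*S+\eta I$ has eigenvalue $2n+\eta$ on $(\one,\one)$, eigenvalue $\eta$ on $(\one,-\one)$, and eigenvalue $n+\eta$ on their orthogonal complement. So it is invertible on $\mathcal A$, and its inverse is applied in $O(n)$ operations. The operator $T=\Lambda^{-1}S^*$ and its adjoint are applied in $O(n^2)$ operations. Define
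\[
Q(C)=\eta\|C\|^2+\min_{a}\big\{\|Sa-C\|^2+\eta\|a\|^2\big\}.
\]

\begin{lem}\label{lem:split}
For $(a,C)\in\mathcal V$,
\[
\|(a,C)\|_H^2=\|a-TC\|_\Lambda^2+Q(C),\qquad (\omega+\eta)\|C\|^2\le Q(C)\le(1+\eta)\|C\|^2.
\]
\end{lem}
\begin{proof}
Completing the square in $a$ gives the identity. The upper bound follows by taking $a=0$, and the lower bound from $\|Sa-C\|\ge\|\Pi C\Pi\|$.
\end{proof}

\subsection{Case 2: Symmetric Costs with Fixed Diagonal}

Let $N=n(n-1)/2$. For a symmetric matrix $C$, let $c\in\RR^N$ list its entries above the diagonal. Let $B\in\{0,1\}^{n\times N}$ be the incidence matrix of the complete graph, so that $(B^\top s)_{\{i,j\}}=s_i+s_j$ and $BB^\top=(n-2)I+\one\one^\top$. Set
\[
\alpha=(1+\eta)(2+\eta)+(n-2)\eta,\qquad P=I+B^\top(\alpha I+\eta\one\one^\top)^{-1}B.
\]

\begin{lem}\label{lem:sym}
The following hold for every $\eta\ge0$.
\begin{enumerate}
\item[(a)] $Q(C)=2(1+\eta)\|c\|_{P^{-1}}^2$ for $C\in\cH$.
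\item[(b)] $P\succeq I$, and all diagonal entries of $P$ equal one number $\ell\in[1,2]$.
\item[(c)] If $r=By$ and $e=\{i,j\}$, then
\begin{equation}\label{eq:Py}
(Py)_e=y_e+\frac{r_i+r_j}{\alpha}-\frac{2\eta\,\one^\top r}{\alpha(\alpha+n\eta)}.
\end{equation}
\item[(d)] On $\cH$, the form $\|\Pi C\Pi\|^2$ has eigenvalues $1/n$, $2/n$ and $1$, with multiplicities $1$, $n-1$ and $N-n$. In particular $\omega=1/n$ for $\mathcal W=\cH$.
\item[(e)] If $z=(a,C)$ with $C\in\cH$, then $\|C\|_\infty\le\|Az\|$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $u=s+d$ and $v=s-d$. Then $Sa$ is the sum of the symmetric matrix $s\oplus s$ and the antisymmetric matrix $d\oplus(-d)$, and $\|a\|^2=2\|s\|^2+2\|d\|^2$. For $C\in\cH$ the minimum defining $Q$ is therefore attained at $d=0$. Since $\|s\oplus s-C\|^2=4\|s\|^2+2\|B^\top s-c\|^2$,
\begin{equation}\label{eq:Q}
\tfrac12Q(C)=\eta\|c\|^2+\min_s\big\{(2+\eta)\|s\|^2+\|B^\top s-c\|^2\big\}=c^\top\big[\eta I+(I+F)^{-1}\big]c,
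\end{equation}
where $F=B^\top B/(2+\eta)$. Moreover,
\begin{align*}
(1+\eta)\big[\eta I+(I+F)^{-1}\big]^{-1}&=I+F\big((1+\eta)I+\eta F\big)^{-1}\\
&=I+B^\top\big((1+\eta)(2+\eta)I+\eta BB^\top\big)^{-1}B=P.
\end{align*}
This proves (a). We have $0\prec(\alpha I+\eta\one\one^\top)^{-1}\preceq I/2$, and each column of $B$ has squared norm $2$. Together with the symmetry among pairs, this gives (b). Part (c) is the Sherman--Morrison formula.

For (d), take $\eta=0$ in \eqref{eq:Q} and use $\|C\|^2=2\|c\|^2$. The matrix $B^\top B$ has eigenvalues $2n-2$, $n-2$ and $0$, with the stated multiplicities. Finally, for $Y=Az$ we have the identity behind the inversion formula of \cite{bly},
\begin{equation}\label{eq:inv}
C_{ij}=\tfrac12(Y_{ii}+Y_{jj}-Y_{ij}-Y_{ji}).
\end{equation}
The Cauchy--Schwarz inequality gives (e).
\end{proof}

\section{An Inexact Block Method with a Dimension-Free Rate}\label{sec:alg}

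Part (d) of Lemma~\ref{lem:sym} explains why BCD is slow. Some changes of the cost are almost cancelled by a change of the potentials, and BCD never makes the two changes together. We will therefore move the potentials along with the cost, and use parts (a)--(c) to solve the resulting cost subproblem.

\subsection{Coupled Potential and Cost Updates}

Let $g_a$ and $g_C$ be the Euclidean partial gradients of $f$ at $w=(a_w,C_w)$, and put $G=g_C+T^*g_a$. Then
\[
f'(w)(a,C)=\langle g_a,a-TC\rangle+\langle G,C\rangle.
\]
By Lemma~\ref{lem:split}, minimizing $f'(w)(z-w)+\frac12\|z-w\|_H^2$ over $\mathcal Z$ splits into two independent problems in the variables $a-TC$ and $C$. The first is solved by the step $-\Lambda^{-1}g_a$. The second is
\begin{equation}\label{eq:Cstep}
\min_{C\in\cC}\ \langle G,C-C_w\rangle+\tfrac12Q(C-C_w).
\end{equation}
This leads to Algorithm~\ref{alg:outer}.

\begin{algorithm}[ht]
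\caption{Coupled Inexact Block Method for \eqref{eq:iot}}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $z^0\in\mathcal Z$ and one of the cost updates (I)--(III), with its parameter $q$.
\STATE Set $z^{-1}=z^0$ and $\beta=(1-q)/(1+q)$. For update (I), set $y^0=0\in\RR^N$.
\FOR{$k=0,1,2,\dots$}
\STATE $w^k=(a_w,C_w)=z^k+\beta(z^k-z^{k-1})$.
\STATE Compute $g_a$, $g_C$ and $G=g_C+T^*g_a$ at $w^k$.
\STATE \textbf{Cost block:} compute $C^{k+1}$ by the chosen update.
\STATE \textbf{Potential block:} $a^{k+1}=a_w-\Lambda^{-1}g_a+T(C^{k+1}-C_w)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{(I) $\cC$ is a symmetric box.} Take $q=\kappa^{-1/2}$. Put $\hat g_{\{i,j\}}=G_{ij}+G_{ji}$ and
\[
\tilde c^{\,k}=c_w-\frac{P\hat g}{2(1+\eta)}.
\]
By Lemma~\ref{lem:sym}(a), problem \eqref{eq:Cstep} asks for the projection of $\tilde c^{\,k}$ onto $\mathcal B=\prod_eI_e$ in the norm $\|\cdot\|_{P^{-1}}$. Run Algorithm~\ref{alg:inner} on $(\tilde c^{\,k},y^k)$ and call its output $y^{k+1}$. Let $C^{k+1}$ be the symmetric matrix with the prescribed diagonal and $c^{k+1}=\tilde c^{\,k}-Py^{k+1}$. This matrix need not be feasible.

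\begin{algorithm}[ht]
\caption{Random Pair Updates for the Cost Block}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $\tilde c,y\in\RR^N$.
\STATE Compute $r=By$ and $\one^\top r$.
\FOR{$\lceil4N\log(64\kappa)\rceil$ steps}
\STATE Draw a pair $e=\{i,j\}$ uniformly and independently of the past.
\STATE Compute $t=\tilde c_e-(Py)_e+\ell y_e$ using \eqref{eq:Py}.
\STATE Set $y_e\leftarrow(t-\Proj_{I_e}t)/\ell$ and update $r_i$, $r_j$ and $\one^\top r$.
\ENDFOR
\RETURN $y$.
\end{algorithmic}
\end{algorithm}

\paragraph{(II) $\cC$ is any closed convex set.} Take $q=(\kappa\chi)^{-1/2}$ with $\chi=(1+\eta)/(\omega+\eta)$, and set
\[
C^{k+1}=\Proj_\cC\big(C_w-G/(1+\eta)\big),
\]
where $\Proj$ is the Euclidean projection. This solves \eqref{eq:Cstep} with $Q$ replaced by $(1+\eta)\|\cdot\|^2$.

\paragraph{(III) $\cC=\operatorname{ED}$ and $\lambda=0$.} Take $q=\kappa^{-1/2}$. Here $g_a=-S^*g_C$, so $G=\Pi g_C\Pi$, and \eqref{eq:Cstep} amounts to minimizing $\|\Pi(C-C_w+G)\Pi\|$ over $\operatorname{ED}$. This is classical multidimensional scaling. The map $C\mapsto-\frac12\Pi C\Pi$ is a bijection from $\operatorname{ED}$ onto the positive semidefinite matrices with zero row sums \cite{schoenberg}. Let $D$ be the positive semidefinite part of the symmetric part of $-\frac12\Pi(C_w-G)\Pi$. Then $D\one=0$, and
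\[
C^{k+1}=\diag(D)\oplus\diag(D)-2D
\]
solves \eqref{eq:Cstep} exactly.

\subsection{Convergence Analysis}

Define the initial residual
\[
\Gamma=\frac\gamma M\big\|\psi_J'(Az^0/\gamma)-\hat X\big\|+\frac{\sqrt\eta}{L}\|\nabla R(z^0)\|,
\]
where the second term is omitted if $\lambda=0$. By \eqref{eq:kappa}, $|f'(z^0)h|\le\Gamma\|h\|_H$ for all $h\in\mathcal V$. We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asmp} hold, with $\gamma>0$ and $\lambda\ge0$. For every $z^0\in\mathcal Z$, Algorithm~\ref{alg:outer} satisfies
\begin{equation}\label{eq:rate}
\EE\|z^k-z^*\|_H\le\frac{2\Gamma}{q^2}\Big(1-\frac q4\Big)^k\qquad(k\ge0)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(I)] $\cC$ is a symmetric box, such as $S_h$, and $q=\kappa^{-1/2}$. An iteration takes $O(n^2\log(2\kappa))$ operations.
\item[(II)] $\cC$ is arbitrary and $q=(\kappa\chi)^{-1/2}$. An iteration takes one projection onto $\cC$ and $O(n^2)$ operations. If $\mathcal W=\cH$, then $q\ge(\kappa n)^{-1/2}$.
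\item[(III)] $\cC=\operatorname{ED}$, $\lambda=0$ and $q=\kappa^{-1/2}$. An iteration takes one projection onto the positive semidefinite cone and $O(n^2)$ operations.
\end{enumerate}
In cases (II) and (III) the iterates are deterministic and feasible. Whenever $\mathcal W=\cH$,
\[
\|\Proj_\cC C^k-C^*\|_\infty\le\|z^k-z^*\|_H.
\]
\end{thm}

The proof rests on two lemmas. Lemma~\ref{lem:inner} shows that the pair updates contract a duality gap at a rate per pass that is independent of the data. Lemma~\ref{lem:outer} controls the effect of an error on an accelerated step.

Let $s_e(t)=\sup_{x\in I_e}tx$ and $s(y)=\sum_es_e(y_e)$. Define the gap
\[
\Delta(y;\tilde c)=\tfrac12y^\top Py-y^\top\tilde c+s(y)+\tfrac12\min_{c\in\mathcal B}\|\tilde c-c\|_{P^{-1}}^2.
\]

\begin{lem}[Contraction of the Pair Updates]\label{lem:inner}
Let $s(y)<\infty$, and let $c^+$ be the projection of $\tilde c$ onto $\mathcal B$ in the norm $\|\cdot\|_{P^{-1}}$.
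\begin{enumerate}
\item[(a)] $\|\tilde c-Py-c^+\|_{P^{-1}}^2\le2\Delta(y;\tilde c)$.
\item[(b)] $\sqrt{2\Delta(y;\tilde c')}\le\sqrt{2\Delta(y;\tilde c)}+\|\tilde c'-\tilde c\|_{P^{-1}}$ for every $\tilde c'$.
\item[(c)] The output $y'$ of Algorithm~\ref{alg:inner} satisfies $\EE\sqrt{\Delta(y';\tilde c)}\le\sqrt{\Delta(y;\tilde c)}/(64\kappa)$.
\end{enumerate}
\end{lem}
\begin{proof}
Using $c^+$ as a candidate in the minimum and expanding the square, we get
\[
\Delta(y;\tilde c')\le\tfrac12\|\tilde c'-Py-c^+\|_{P^{-1}}^2+\big(s(y)-y^\top c^+\big),
\]
with equality for $\tilde c'=\tilde c$. The last bracket is nonnegative. This gives (a), and Minkowski's inequality gives (b). The vector $y^*=P^{-1}(\tilde c-c^+)$ is normal to $\mathcal B$ at $c^+$, so $s(y^*)=y^{*\top}c^+$ and $\Delta(y^*;\tilde c)=0$.

As a function of the coordinate $y_e=x$, the gap is $\frac\ell2x^2-tx+s_e(x)$ plus a constant, with $t$ as in Algorithm~\ref{alg:inner}. Its minimizer is $(t-\Proj_{I_e}t)/\ell$. Thus each step is an exact coordinate minimization. Put $d=y^*-y$ and compare the step with the move $y_e\mapsto y_e+d_e/2$. Since $\ell\le2$ and $s_e$ is convex, the change of $\Delta$ in the step is at most
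\[
\tfrac12\Big[d_e(Py-\tilde c)_e+\tfrac12d_e^2+s_e(y_e^*)-s_e(y_e)\Big].
\]
Since $\|d\|^2\le d^\top Pd$, the brackets sum over $e$ to at most $\Delta(y^*;\tilde c)-\Delta(y;\tilde c)=-\Delta(y;\tilde c)$. One step therefore multiplies the expected gap by at most $1-1/(2N)$. After $\lceil4N\log(64\kappa)\rceil$ steps the factor is at most $(64\kappa)^{-2}$, and Jensen's inequality gives (c).
\end{proof}

The next lemma is the standard estimate for acceleration with constant momentum \cite[Chapter 10]{beck}, with a perturbed extrapolation point.

\begin{lem}[Perturbed Accelerated Step]\label{lem:outer}
Let $|\cdot|$ be a Euclidean norm on $\mathcal V$ in which $f$ is $1$-smooth and $q^2$-strongly convex on $\mathcal Z+\mathcal V$, and let $z^*$ minimize $f$ on $\mathcal Z$. For $x,x^-\in\mathcal Z$ put
\[
\Phi(x,x^-)=\Big(2\big(f(x)-f(z^*)\big)+|x-(1-q)x^--qz^*|^2\Big)^{1/2},\qquad \bar w=x+\frac{1-q}{1+q}(x-x^-).
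\]
For $w\in\mathcal Z+\mathcal V$, let $x^+$ minimize $f'(w)(z-w)+\frac12|z-w|^2$ over $z\in\mathcal Z$. Then
\[
\Phi(x^+,x)\le\Big(1-\frac q2\Big)\Phi(x,x^-)+|w-\bar w|,\qquad \max\{|x-z^*|,|\bar w-z^*|\}\le\frac{\Phi(x,x^-)}q.
\]
\end{lem}
\begin{proof}
Let $z=(1-q)x+qz^*\in\mathcal Z$. Smoothness, the optimality of $x^+$ and strong convexity give
\begin{align*}
f(x^+)&\le f(w)+f'(w)(z-w)+\tfrac12|z-w|^2-\tfrac12|z-x^+|^2\\
&\le f(z)+\tfrac{1-q^2}2|z-w|^2-\tfrac12|z-x^+|^2.
\end{align*}
Since $f(z)\ge f(z^*)$, Minkowski's inequality yields
\begin{equation}\label{eq:mink}
\Phi(x^+,x)\le\Big(2\big(f(z)-f(z^*)\big)+(1-q^2)|z-\bar w|^2\Big)^{1/2}+|w-\bar w|.
\end{equation}
Put $\xi=q(x-z^*)$ and $\zeta=x-(1-q)x^--qz^*$. Then $\bar w-z=(\zeta+q\xi)/(1+q)$. Convexity of $|\cdot|^2$ and strong convexity of $f$ give
\begin{align*}
(1-q^2)|z-\bar w|^2&\le(1-q)\big(|\zeta|^2+q|\xi|^2\big),\\
2\big(f(z)-f(z^*)\big)&\le(1-q)\big(2(f(x)-f(z^*))-q|\xi|^2\big).
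\end{align*}
The right sides add up to $(1-q)\Phi(x,x^-)^2$. The first claim now follows from \eqref{eq:mink} and $\sqrt{1-q}\le1-q/2$.

Strong convexity and the optimality of $z^*$ give $|\xi|^2\le2(f(x)-f(z^*))$. Thus $|\xi|$, $|\zeta|$ and $|\bar w-z|$ are all at most $\Phi(x,x^-)$. As $|z-z^*|=(1-q)|\xi|/q$, the second claim follows.
\end{proof}

We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:f}, $z^*$ is the unique minimizer of $f$ on $\mathcal Z$. This is the only use of (A3).

In cases (I) and (III) let $|\cdot|=\|\cdot\|_H$. In case (II) let $|(a,C)|^2=\|a-TC\|_\Lambda^2+(1+\eta)\|C\|^2$, so that $\|\cdot\|_H^2\le|\cdot|^2\le\chi\|\cdot\|_H^2$ by Lemma~\ref{lem:split}. In all cases $f$ is $1$-smooth and $q^2$-strongly convex in $|\cdot|$. Its gradient in this norm, denoted by $\operatorname{grad}f$, satisfies $|\operatorname{grad}f(z^0)|\le\Gamma$.

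\emph{The inner errors.} Let $p^k=w^k-\operatorname{grad}f(w^k)$, and let $\bar z^{k+1}$ be the projection of $p^k$ onto $\mathcal Z$ in $|\cdot|$. Put $\bar z^0=\bar z^{-1}=z^0$ and $e_0=e_{-1}=0$. In cases (II) and (III) we have $z^k=\bar z^k$, and we put $e_k=0$ for all $k$. In case (I), put
\[
e_k=\big(4(1+\eta)\Delta(y^k;\tilde c^{\,k-1})\big)^{1/2}\qquad(k\ge1).
\]
In that case $p^k$, $z^{k+1}$ and $\bar z^{k+1}$ have the same component $a-TC$, and the off-diagonal cost entries of $p^k$ are $\tilde c^{\,k}$. Lemmas~\ref{lem:split}, \ref{lem:sym}(a) and \ref{lem:inner} therefore give $|z^k-\bar z^k|\le e_k$ and
\[
\EE e_{k+1}\le\frac{q^2}{64}\,\EE\big(e_k+|p^k-p^{k-1}|\big)\qquad(k\ge1).
\]
Also, $(4(1+\eta)\Delta(0;\tilde c^{\,0}))^{1/2}=|p^0-\bar z^1|\le|p^0-z^0|\le\Gamma$. A unit gradient step for a convex $1$-smooth function is nonexpansive. So in all three cases
\begin{equation}\label{eq:e}
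\EE e_1\le\frac{q^2}{64}\Gamma,\qquad \EE e_{k+1}\le\frac{q^2}{64}\,\EE\big(e_k+|w^k-z^*|+|w^{k-1}-z^*|\big)\quad(k\ge1).
\end{equation}

\emph{The outer recursion.} Put $\Phi_k=\Phi(\bar z^k,\bar z^{k-1})$. The point $w^k$ is within $2e_k+e_{k-1}$ of $\bar z^k+\beta(\bar z^k-\bar z^{k-1})$. By Lemma~\ref{lem:outer},
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\le\Big(1-\frac q2\Big)\Phi_k+2e_k+e_{k-1},\qquad |w^k-z^*|\le\frac{\Phi_k}q+2e_k+e_{k-1}.
\end{equation}

\emph{Induction.} Let $\rho=1-q/4\ge3/4$ and $D=\sqrt2\,\Gamma/q$. We claim that
\begin{equation}\label{eq:ind}
\EE\Phi_k\le D\rho^k,\qquad \EE e_k\le\frac q{16}D\rho^k.
\end{equation}
Strong convexity gives $\Phi_0^2\le4(f(z^0)-f(z^*))\le2\Gamma^2/q^2$, so the claim holds for $k=0$. Suppose it holds up to $k$. For $0\le j\le k$ we then have
\[
\EE(2e_j+e_{j-1})\le\frac{10}3\cdot\frac q{16}D\rho^j\le\frac q4D\rho^j,\qquad \EE|w^j-z^*|\le\frac5{4q}D\rho^j.
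\]
Hence \eqref{eq:Phi} gives $\EE\Phi_{k+1}\le D\rho^{k+1}$. The required bound on $\EE e_1$ is immediate from \eqref{eq:e}. For $k\ge1$, \eqref{eq:e} gives
\[
\EE e_{k+1}\le\frac{q^2}{64}\Big(\frac q{16}+\frac73\cdot\frac5{4q}\Big)D\rho^k\le\frac{3q}{64}D\rho^k\le\frac q{16}D\rho^{k+1}.
\]
This proves \eqref{eq:ind}. Consequently
\[
\EE\|z^k-z^*\|_H\le\EE\Big(\frac{\Phi_k}q+e_k\Big)\le\frac{17D}{16q}\rho^k\le\frac{2\Gamma}{q^2}\rho^k.
\]

\emph{The remaining claims.} By \eqref{eq:Py}, a step of Algorithm~\ref{alg:inner} takes $O(1)$ operations and a product with $P$ takes $O(n^2)$. This gives the operation count in (I), and the counts in (II) and (III) are read off from the updates. If $\mathcal W=\cH$, then $\chi\le1/\omega=n$. The entrywise bound follows from Lemma~\ref{lem:sym}(e), because projecting onto a box does not increase the distance of any entry from that of $C^*$.
\end{proof}

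\begin{rmk}[Computational Complexity]
For $0<\varepsilon\le\Gamma$, case (I) produces a feasible cost with expected entrywise error at most $\varepsilon$ in $O(n^2\sqrt\kappa\log(2\kappa)\log(2\kappa\Gamma/\varepsilon))$ operations. The factor $n^2$ is already needed to write down the answer.
\end{rmk}

\begin{rmk}[Objective Values]
Fix $\rho'>1-q/4$. By \eqref{eq:rate}, the sum $\sum_k(\rho')^{-k}\|z^k-z^*\|_H$ has finite expectation. So almost surely the feasible points $\hat z^k=(a^k,\Proj_\cC C^k)$ satisfy $\|\hat z^k-z^*\|=O((\rho')^k)$. Since $E_\lambda$ is Lipschitz near $z^*$, the same holds for $E_\lambda(\hat z^k)-E_\lambda(z^*)$. Unlike in IBCD, these values need not decrease monotonically.
\end{rmk}

\subsection{The Entropic Case without Curvature Bounds}

In this subsection $\psi(t)=e^t-1$, $\cC=S_h$ and $\lambda=0$. We assume that \eqref{eq:iot} has a solution $z^*\in\mathcal Z$, as it does when $\hat X>0$. The solution is unique, since $\psi$ is strictly convex and $A$ is injective on $\mathcal V$. Optimality in $u$ and $v$ shows that $X^*=\exp(Az^*/\gamma)$ belongs to $\mathcal U(\mu,\nu)$. Put $\kappa_*=\max_{ij}X^*_{ij}/\min_{ij}X^*_{ij}$.

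\begin{coro}\label{cor:entropy}
There is an algorithm with input $\hat X$, $\gamma$ and $\varepsilon,\delta\in(0,1/2)$ that, with probability at least $1-\delta$, returns $C\in S_h$ with $\|C-C^*\|_\infty\le\varepsilon\gamma$ after
\[
O\Big(n^2\sqrt{\kappa_*}\,\log^2(2\kappa_*)\,\log\frac{n\kappa_*}{\varepsilon\delta}\Big)
\]
operations.
\end{coro}
\begin{proof}
Let $t_0=-2\log n$. For $p=2,3,\dots$, try the $p-1$ intervals $J=[t_0-i,t_0+j]$ with positive integers $i+j=p$. Each has $\kappa=e^p$. Start from $C^0=0$ and $u^0=v^0=\frac{\gamma t_0}2\one$, so that $\Gamma\le\gamma n^2$. The proof of Theorem~\ref{thm:main} gives \eqref{eq:rate} for the minimizer $z_J$ of $f$, whether or not (A3) holds. After $O(e^{p/2}\log(ne^p/(\varepsilon\delta)))$ iterations of case (I) we thus have a point $z$ with $\EE\|z-z_J\|_H\le\varepsilon\gamma\delta/p^3$. Stop and return $\Proj_{S_h}C$ if all entries of $Az/\gamma$ lie in $J$ at distance at least $1/2$ from its endpoints.

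Since $\sum_{p\ge2}(p-1)/p^3<1$, Markov's inequality shows that with probability at least $1-\delta$ every run has $\|z-z_J\|_H\le\varepsilon\gamma$. Assume this event. If a run stops, then the entries of $Az_J/\gamma$ lie in $J$. So $z_J=z^*$ by Lemma~\ref{lem:f}, and the output is correct. Conversely, a run stops whenever $J$ contains the entries of $Az^*/\gamma$ with margin $1$. Since $X^*$ has total mass one, $t_0$ lies between the smallest and the largest of these entries. Such an interval therefore occurs with $p\le\log\kappa_*+4$. Summing the costs of the runs proves the bound.
\end{proof}

The ratio $\kappa_*$ can be bounded without reference to $n$. The usual bound comes from summing the inequalities $X^*_{ij}X^*_{kl}\le e^{2\|C^*\|_\infty/\gamma}X^*_{il}X^*_{kj}$ and their reverses over $k,l$:
\[
\kappa_*\le e^{4\|C^*\|_\infty/\gamma}\,\frac{\max_i\mu_i}{\min_i\mu_i}\,\frac{\max_j\nu_j}{\min_j\nu_j}.
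\]
The next bound, proved in the Appendix, uses only the observation. It does not require $\hat X$ to be generated by a cost in $S_h$.

\begin{prop}\label{prop:ratio}
If $\max_{ij}\hat X_{ij}\le K\min_{ij}\hat X_{ij}$, then $\kappa_*\le(2K)^{8K+2}$.
\end{prop}

For fixed $K$ and $\delta$, the operation count of Corollary~\ref{cor:entropy} is thus $O(n^2\log(n/\varepsilon))$.

\section{Lower Bounds}\label{sec:lower}

We show that the rate in case (I) is out of reach for ordinary BCD, and that it does not extend to all convex subsets of $S_h$. In this section the potentials range over all of $\RR^{2n}$.

\subsection{Block Coordinate Descent}

Fix $c_1\in(0,1)$. A \emph{block descent method} changes one of the blocks $u$, $v$, $C$ at a time, in any order, subject to two rules. A cost update stays in $\cC$ and does not increase $E_\lambda$. A potential update $z\mapsto z'$ either minimizes $E_\lambda$ over its block or satisfies the Armijo condition
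\[
E_\lambda(z')\le E_\lambda(z)+c_1\langle\nabla E_\lambda(z),z'-z\rangle.
\]
This covers alternating minimization and IBCD \cite[Algorithms 1 and 2]{bly}, as well as the base iteration of \cite{bls} without extrapolation.

\begin{thm}\label{thm:bcd}
Let $n\ge100$, $\psi(t)=e^t-1$, $\cC=S_h$ and $R=\frac12\|z\|^2$. Let $\hat X=x(\one\one^\top+I)$ with $x=1/(n(n+1))$, and let $z_\lambda^*\in\mathcal Z$ solve \eqref{eq:iot}. For all sufficiently small $\lambda\ge0$, Assumption~\ref{asmp} holds with $\kappa\le3$, and every block descent method has the following properties.
\begin{enumerate}
\item[(a)] Started at $C^0=0$ and $u^0=v^0=\frac\gamma2(\log x)\one$, it needs more than $c_1n/20$ potential updates to reach $\|C-C_\lambda^*\|_\infty\le\gamma/4$.
\item[(b)] If $\lambda>0$ and it is started at $z_\lambda^*+(\one,-\one,0)$, it needs at least $c_1/(6\gamma^2n\lambda)$ potential updates to divide $E_\lambda-\min E_\lambda$ by four.
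\end{enumerate}
\end{thm}
\begin{proof}
For $\lambda=0$ the solution is $C_0^*=\gamma(\log2)(\one\one^\top-I)$ with $u=v=\frac\gamma2\log(2x)\one$, since its plan equals $\hat X$. With $Y=A(z-z_0^*)/\gamma$ and $h(t)=e^t-1-t$,
\[
E_0(z)-E_0(z_0^*)=\sum_{i,j}\hat X_{ij}h(Y_{ij}).
\]
At $z_\lambda^*$ this is at most $\lambda R(z_0^*)$. So $Az_\lambda^*\to Az_0^*$ and, by \eqref{eq:inv}, $C_\lambda^*\to C_0^*$ as $\lambda\downarrow0$. This proves the claim on $\kappa$.

At the starting point in (a) we have $Y=-(\log2)I$, and the sum above equals $(2\log2-1)/(n+1)<0.39/(n+1)$. In (b) we have $E_\lambda(z^0)-E_0(z_0^*)\le\lambda R(z_0^*)+\lambda n$, because $z_\lambda^*$ is orthogonal to $(\one,-\one,0)$. Thus, for small $\lambda$, both starting points satisfy
\begin{equation}\label{eq:level}
E_\lambda(z)-E_0(z_0^*)\le\frac{0.39}{n+1}.
\end{equation}
By convexity, the Armijo condition forces $\langle\nabla E_\lambda(z),z'-z\rangle\le0$. So no update increases $E_\lambda$, and all iterates satisfy \eqref{eq:level}.

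Let $r$ be a row or column sum of $\exp(Az/\gamma)$ at an iterate. The marginals of $\hat X$ equal $1/n$. Jensen's inequality for $t\mapsto t-1-\log t$ gives $h(\log(nr))\le0.39<h(-\log3)$, so $r\ge1/(3n)$.

Consider an update $u\mapsto u+\gamma d$, and let $\bar d$ be the mean of $d$. Each row sum is monotone along the segment from $z$ to $z'$. So the second derivative of $E_\lambda$ along this segment is at least $\|d\|^2/(3n)\ge\bar d^{\,2}/3$. An exact minimization therefore decreases $E_\lambda$ by at least $\bar d^{\,2}/6$. For an Armijo step,
\[
-\langle\nabla E_\lambda(z),z'-z\rangle\ge E_\lambda(z')-E_\lambda(z)-\langle\nabla E_\lambda(z),z'-z\rangle\ge\bar d^{\,2}/6,
\]
and the decrease is at least $c_1\bar d^{\,2}/6$. Updates of $v$ behave in the same way. If $k$ potential updates have means $\bar d_1,\dots,\bar d_k$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:travel}
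\Big(\sum_{l=1}^k|\bar d_l|\Big)^2\le\frac{6k}{c_1}\big(E_\lambda(z^0)-\min E_\lambda\big).
\end{equation}

(a) For $k\le c_1n/20$, \eqref{eq:level} and \eqref{eq:travel} give $\sum_l|\bar d_l|\le\sqrt{0.117}$. Let $t$ and $t'$ be the means of the diagonal and of the off-diagonal entries of $Y$. Cost updates leave $t$ unchanged, and a potential update changes it by $\bar d_l$. Hence $t\le-\log2+\sqrt{0.117}<-0.351$. By Jensen's inequality and \eqref{eq:level}, $h(t')\le0.39/(n-1)<h(-0.1)$, so $t'>-0.1$. By \eqref{eq:inv}, the off-diagonal entries of $C-C_0^*$ have mean $\gamma(t-t')<-0.251\gamma$. Since $C_\lambda^*\to C_0^*$, the claim follows.

(b) The initial gap is $\lambda n$. Put $\tau=\one^\top(u-v)/n$, which equals $2$ at $z^0$ and $0$ at $z_\lambda^*$. By strong convexity, the gap at a feasible $z$ is at least $\frac\lambda2\|z-z_\lambda^*\|^2\ge\lambda n\tau^2/4$. Dividing the gap by four thus requires $|\tau|\le1$, hence $\gamma\sum_l|\bar d_l|\ge1$. Now apply \eqref{eq:travel}.
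\end{proof}

On the instance in (a), Algorithm~\ref{alg:outer} reaches expected error $\gamma/4$ in $O(n^2\log n)$ operations for small $\lambda$, while the sweeps of IBCD take $\Omega(n^3)$.

\subsection{Methods Based on Projections}

The next proof adapts the resisting oracle and tridiagonal quadratic of \cite{nemirovski,nesterov} to the spectrum in Lemma~\ref{lem:sym}(d). Related bounds for projection queries to a pair of subspaces are studied in \cite{exchange}.

\begin{thm}\label{thm:oracle}
Let $n\ge9$, $\psi(t)=t^2/2$, $\gamma=1$ and $\lambda=0$, so that $\kappa=1$. There are a positive plan $\hat X$ and a cost $C^0$ with the following property. Consider any deterministic algorithm that accesses $\cC$ only through $k\le(n-5)/3$ Euclidean projections. Then for some compact convex set $\cC$ with $C^0\in\cC\subset S_h$, its output $C$ satisfies
\[
\|C-C^*\|\ge\tfrac13e^{-4(k+1)/\sqrt n}\,\|C^0-C^*\|>0.
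\]
\end{thm}
\begin{proof}
Let $\cH_1,\cH_2\subset\cH$ be the eigenspaces in Lemma~\ref{lem:sym}(d) for the eigenvalues $2/n$ and $1$. Both have dimension at least $n-1$, and the matrices in $\cH_2$ have zero row sums. Fix unit matrices $U_0\in\cH_1$ and $V_0\in\cH_2$. With $x=1/(n(n+1))$ and $\delta=x/\sqrt n$, set
\[
C^0=x(\one\one^\top-I),\qquad \hat X=x(\one\one^\top+I)-\delta V_0.
\]
Then $\hat X$ is positive and has uniform marginals. Let $p=2k+2$. We will extend $U_0$ and $V_0$ to orthonormal families $U_0,\dots,U_p\in\cH_1$ and $V_0,\dots,V_p\in\cH_2$. The matrices
\[
D_i=\tfrac12(U_{i-1}+U_i+V_{i-1}-V_i),\qquad1\le i\le p,
\]
are then orthonormal. Define
\[
\cC=C^0+\{D\in\operatorname{span}(D_1,\dots,D_p):\|D\|\le x\}\subset S_h.
\]

\emph{Answering the queries.} Let $Y_1,\dots,Y_k$ be the queries and $Y_{k+1}$ the output. Choose $U_j$ and $V_j$ orthogonal to their predecessors and to $Y_l-C^0$ for all $l\le\min\{j,k+1\}$. For $j\le k+1$ the choice is made when $Y_j$ is announced. It imposes at most $3(k+1)\le n-2$ conditions in each eigenspace, so it is possible. Now $D_i\perp Y_j-C^0$ for $i>j$. Hence $\Proj_\cC Y_j$ depends only on $D_1,\dots,D_j$, which are fixed when the query is answered.

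\emph{The solution.} Minimizing $E_0$ over the potentials leaves $\frac12\|\Pi(C-C^0-\delta V_0)\Pi\|^2$ plus a constant. Write $C-C^0=\sum_i\xi_iD_i$ and $\xi_0=\xi_{p+1}=0$. The squared norm equals
\[
\frac1{2n}\sum_{j=0}^p(\xi_j+\xi_{j+1})^2+\frac14\sum_{j=0}^p(\xi_{j+1}-\xi_j)^2-\delta\xi_1+\delta^2.
\]
Its unconstrained minimizer $D^*=\sum_i\xi_iD_i$ is nonzero. It is the orthogonal projection of $\delta V_0$ for the form $\|\Pi\cdot\Pi\|^2$, so $\|D^*\|\le\sqrt n\,\|\Pi D^*\Pi\|\le\sqrt n\,\delta=x$. Thus $C^*=C^0+D^*$. Stationarity in $\xi_2,\dots,\xi_p$ reads
\[
\xi_{i-1}+\xi_{i+1}=2\cosh(t)\,\xi_i,\qquad t=2\operatorname{artanh}\sqrt{2/n}\le4/\sqrt n.
\]
Therefore $\xi_i=\zeta\sinh((p+1-i)t)$ for $1\le i\le p$, with $\zeta\ne0$.

Since $Y_{k+1}-C^0$ is orthogonal to $D_{k+2},\dots,D_p$, we get $\|Y_{k+1}-C^*\|^2\ge\zeta^2\sum_{j=1}^{k+1}\sinh^2(jt)$. On the other hand,
\[
\|C^0-C^*\|^2=\zeta^2\sum_{j=1}^{2k+2}\sinh^2(jt)\le2\zeta^2\sum_{j=1}^{k+1}\sinh^2(2jt)\le8e^{2(k+1)t}\zeta^2\sum_{j=1}^{k+1}\sinh^2(jt).
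\]
Comparing the two bounds completes the proof.
\end{proof}

In this range of $k$, the exponent $k/\sqrt n$ obtained in case (II) of Theorem~\ref{thm:main} is therefore optimal up to a constant factor.

\section{Conclusion and Future Work}\label{sec:concl}

For symmetric costs with fixed diagonal and entrywise bounds, Bregman-regularized IOT can be solved at a linear rate governed by the curvature ratio $\kappa$ alone, with or without a penalty. For bounded $\kappa$, the total work is the size of the observed plan times a logarithmic factor, whereas block coordinate descent can need $n$ times that size. For general convex sets of such costs accessed by projections, the number of iterations scales with $\sqrt n$.

Several questions remain. First, $\kappa$ is large for strongly concentrated plans, and we do not know whether the dependence on it can be made logarithmic. Second, Algorithm~\ref{alg:inner} is sequential and random. A deterministic or parallel counterpart would be useful, and we have not compared implementations numerically. Third, Theorem~\ref{thm:oracle} concerns worst-case sets, so a dimension-free rate with inexpensive iterations may still exist for $\operatorname{MC}$, or for $\operatorname{ED}$ with a penalty.

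\appendix
\section{Proof of Proposition~\ref{prop:ratio}}

\begin{proof}
Write $X=X^*$, $C=C^*$ and $x=\min_{ij}\hat X_{ij}>0$. With $d=(u^*-v^*)/(2\gamma)$,
\begin{equation}\label{eq:form}
X_{ij}=\sqrt{X_{ii}X_{jj}}\,\exp(d_i-d_j-C_{ij}/\gamma).
\end{equation}
The optimality conditions say that $X$ and $\hat X$ have the same marginals, and that for $i\ne j$,
\begin{equation}\label{eq:kkt}
X_{ij}+X_{ji}\le\hat X_{ij}+\hat X_{ji},\qquad\text{with equality if }C_{ij}>0.
\end{equation}

Adding the $i$th row and column constraints gives $X_{ii}\ge\hat X_{ii}\ge x$, with $X_{ii}=\hat X_{ii}$ if $C_{ij}>0$ for all $j\ne i$. If instead $C_{ij}=0$ for some $j\ne i$, then $X_{ii}X_{jj}=X_{ij}X_{ji}\le(Kx)^2$, so $X_{ii}\le K^2x$. Off-diagonal entries are at most $2Kx$ by \eqref{eq:kkt}. Also $\max\{X_{ij},X_{ji}\}\ge x$, by \eqref{eq:kkt} if $C_{ij}>0$ and by \eqref{eq:form} if $C_{ij}=0$. Since $X_{ij}/X_{ji}=e^{2(d_i-d_j)}$, we obtain
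\begin{equation}\label{eq:osc}
\kappa_*\le2K^2\exp\big(2(\max d-\min d)\big).
\end{equation}

It remains to bound the oscillation of $d$. Put $b=\log(2K)$ and $F_{ij}=(X_{ij}-X_{ji})-(\hat X_{ij}-\hat X_{ji})$. The matrix $F$ is antisymmetric with zero row sums. Call a pair with $d_i>d_j$ \emph{long} if $d_i-d_j>b$, and \emph{short} otherwise. A short pair has $F_{ij}\ge-(K-1)x$. A long pair has $C_{ij}>0$, since otherwise \eqref{eq:form} would give $X_{ij}>2Kx$. It also has $X_{ji}\le2Kxe^{-2b}\le x/2$. So \eqref{eq:kkt} gives $F_{ij}=2(\hat X_{ji}-X_{ji})\ge x$.

Let $t_0$ be a median of $d$. For $t_0\le t<\max d$, put $U=\{i:d_i>t\}$, so that $U\ne\emptyset$ and $|U^c|\ge n/2$. The sum of $F$ over $U\times U^c$ is zero. By the bounds above, at least a fraction $1/K$ of these pairs are short. In each such pair, $d_j\in(t-b,t]$. This interval therefore contains at least $|U^c|/K\ge n/(2K)$ entries of $d$.

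For $t=t_0,t_0+b,t_0+2b,\dots$ these intervals are disjoint. So at most $2K$ of these values of $t$ lie below $\max d$, which gives $\max d-t_0\le2Kb$. Transposing $\hat X$ replaces $d$ by $-d$, so also $t_0-\min d\le2Kb$. By \eqref{eq:osc}, $\kappa_*\le2K^2(2K)^{8K}\le(2K)^{8K+2}$.
\end{proof}

\end{document}
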